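# Ergodicity Can Fail for Contractive Stochastic Approximation with Markovian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The steady-state theory of Zhang and Xie for constant-stepsize stochastic approximation (SA) rests on a standing assumption: every contractive recursion with Lipschitz updates and uniformly ergodic data has, for small stepsize $\alpha$, a unique stationary law, and approaches it at rate $(1-c\alpha)^t$. We show that this statement is false. A scalar recursion with zero mean operator and a four-state data chain has a continuum of stationary laws at every stepsize. Our main construction shows that nondegenerate noise does not restore the statement. It is a single planar recursion with zero mean operator, identity long-run covariance and everywhere differentiable updates. Along a sequence of stepsizes, it stores one bit of its initial condition for $\exp(\alpha^{-1/2})$ iterations.

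We also prove matching positive results. The initial condition is always forgotten up to a Wasserstein error $O(\alpha)$, and this order is optimal. Consequently, the steady-state theorems hold without the assumption. The assumption itself holds if the Jacobians of the updates are equicontinuous at the fixed point, or if the dimension is one and the noise is nondegenerate.

## 1 Introduction

Constant-stepsize SA generates iterates in $\mathbb R^d$ by

$$
\theta_{t+1}=\theta_t+\alpha\big(\widetilde{\mathcal T}(x_t,\theta_t)-\theta_t\big),\qquad t\ge0, \tag{1}
$$

where the data $x_t$ form a Markov chain with stationary law $\mu$. The target is the fixed point $\theta^*$ of the mean operator $\mathcal T=\mathbb E_{x\sim\mu}\widetilde{\mathcal T}(x,\cdot)$, which we take to be a contraction. Bias expansions, extrapolation schemes and Gaussian approximations for (1) are usually phrased in terms of *the* stationary law of the pair $(x_t,\theta_t)$.

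Zhang and Xie [1] identify the small-stepsize limit of this law when the maps $\widetilde{\mathcal T}(x,\cdot)$ are only Lipschitz. Their Assumption 3 postulates that every such recursion has a unique stationary law and converges to it at rate $(1-c\alpha)^t$. Both of their main theorems are conditional on it. This leads to two questions.

**Question 1.** Is the postulate true? If not, does it become true when the noise is nondegenerate?

**Question 2.** To what accuracy do the other assumptions determine the steady state, and how much of the theory survives?

### 1.1 Ergodicity of Constant-Stepsize SA

For i.i.d. data, the postulate is a theorem [2]; see [3] for smooth stochastic gradient descent (SGD). For Markovian data, it has been established for linear SA [4], tabular Q-learning [5], smooth strongly monotone dynamics [6], and additive noise [7, 8]. The mean-square error bound $O(\alpha)$ needs none of this extra structure [9].

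The difficulty in the Lipschitz case is the following. The iterate is correlated with the current datum only through a displacement of order $\alpha$. However, the slope of a Lipschitz map can change completely over that distance. The slope seen along a trajectory therefore need not average to the slope of $\mathcal T$.

### 1.2 Our Contributions

Let $\Sigma_h$ denote the long-run covariance of the noise at $\theta^*$.

**Nonuniqueness at Every Stepsize.** Theorem 1 gives an explicit recursion with a continuum of stationary laws. It also shows that the Euler scheme of any Lipschitz vector field can run inside a recursion whose mean operator is zero. In these examples $\Sigma_h$ is singular.

**Failure under Nondegenerate Noise.** Theorem 2, our main result, refutes the postulate with $d=2$ and $\Sigma_h=I_2$. Every coordinate receives an independent kick of size $\alpha$ at every step. Nevertheless, a bit stored at a much finer scale survives for $\exp(\alpha^{-1/2})$ steps.

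**Matching Positive Results.** Theorem 3 proves the convergence bound in the postulate up to an additive error $O(\alpha)$. This is optimal by Theorem 1, and it suffices to make the theorems of [1] unconditional. Theorem 4 shows that neither the dimension nor the regularity in Theorem 2 can be improved.

| Regime | Geometric ergodicity |
|---|---|
| Jacobians equicontinuous at $\theta^*$ | Holds (Theorem 4) |
| $d=1$ and $\Sigma_h>0$ | Holds (Theorem 4) |
| $\Sigma_h$ singular, any $d$ | Uniqueness can fail (Theorem 1) |
| $\Sigma_h=I_d$, any $d\ge2$ | The rate can fail (Theorem 2) |

### 1.3 Related Approaches

Several invariant laws can coexist when the mean drift is only dissipative; see [10, Appendix K]. We know of no earlier example with a globally contractive mean operator and arbitrarily small stepsizes. The correlation that we exploit is the one responsible for the order-$\alpha$ bias in [4, 6]. Seo [8] uses the same four-state chain for a lower bound on Gaussian approximation.

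The clock in Section 4.2 is a quantitative marker lemma in the spirit of Krieger [11]. It uses the color reduction of Cole and Vishkin [12] and Linial [13]. Bernshteyn [14] develops the link between such local algorithms and dynamics. The proof of Theorem 3 adapts the Poisson-equation argument of [1, Appendix B]. Theorem 4 uses the weak Harris method [15] and the monotonicity idea of Dubins and Freedman [16].

### 1.4 Notation and Organization

We write $|\cdot|$ for the Euclidean norm, $\mathcal L(X)$ for the law of $X$, and $\mathcal W_p$ for the Wasserstein distance. Constants $C,c>0$ do not depend on $\alpha$ or $t$ and may change between lines.

Section 2 states the assumptions. Sections 3 and 4 present the counterexamples, and Section 5 the positive results. The longer proofs are in the appendices.

## 2 Problem Setup

We work under Assumptions 1 and 2(ii) of [1].

**Assumption 1 (Contraction).** For some norm and some $\gamma<1$, the mean operator $\mathcal T$ is $\gamma$-Lipschitz.

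**Assumption 2 (Data and Updates).** The data chain is irreducible and aperiodic on a standard Borel space $\mathcal X$. Its kernel satisfies $\sup_x\|P^t(x,\cdot)-\mu\|_{\rm TV}\le c_{\rm mix}\rho_{\rm mix}^t$ with $\rho_{\rm mix}<1$. For every $x$, the map $\widetilde{\mathcal T}(x,\cdot)$ is $L$-Lipschitz and $|\widetilde{\mathcal T}(x,\theta^*)|\le L$.

Put $h(x)=\widetilde{\mathcal T}(x,\theta^*)-\theta^*$ and $\Sigma_h=\lim_n n^{-1}\operatorname{Cov}\big(\sum_{t<n}h(x_t)\big)$. Unless stated otherwise, $x_0\sim\mu$. Given $x_0$, initial iterates are independent of the later data. A *steady state* is the $\theta$-marginal of a stationary law of $(x_t,\theta_t)$.

**Definition.** A recursion is *geometrically ergodic* if there are $\alpha_0,c_2,c_3>0$ such that:

- For each $\alpha<\alpha_0$, there is exactly one stationary law with finite second moment. Call its steady state $\pi_\alpha$.
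- For each square-integrable initial law there is $c_1$, independent of $\alpha$ and $t$, with

$$
\mathcal W_2\big(\mathcal L(\theta_t),\pi_\alpha\big)\le c_1(1-c_2\alpha)^t,\qquad t\ge c_3\tau_\alpha. \tag{2}
$$

Here $\tau_\alpha=O(\log(1/\alpha))$ is the time the data chain needs to mix to accuracy $\alpha$.

Assumption 3 of [1] asserts that every recursion satisfying Assumptions 1 and 2 is geometrically ergodic. It can also be read as a hypothesis on one given recursion. On that reading, our examples show that it does not follow from the other hypotheses.

## 3 Nonuniqueness at Every Stepsize

Let $s_0,s_1,\dots$ be independent uniform signs, and let $x_t=(s_t,s_{t+1})$. This four-state chain satisfies $P^2(x,\cdot)=\mu$. We write $x=(s,s')$.

**Theorem 1 (Nonuniqueness).** The following operators satisfy Assumptions 1 and 2 with $\mathcal T\equiv0$.

(i) Let $d=1$ and

$$
\widetilde{\mathcal T}(x,\theta)=s'-s+s|\theta|. \tag{3}
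$$

For every $\alpha\in(0,1)$ and $\xi\in[-1,1]$, the process $\theta_t=\alpha(s_t+\xi)$ is a stationary solution of (1).

(ii) Let $v:\mathbb R^m\to\mathbb R^m$ be Lipschitz, and let $B$ be a ball. There is an operator on $\mathbb R^{1+m}$, independent of $\alpha$, for which $\theta_t=\alpha(s_t,z_t)$ solves (1) whenever $z_{t+1}=z_t+\alpha v(z_t)$ and all $z_t$ lie in $B$.

*Proof.* (i) If $\theta_t=\alpha(s_t+\xi)$, then $s_t|\theta_t|=\theta_t$. Hence $\theta_{t+1}=\theta_t+\alpha(s_{t+1}-s_t)=\alpha(s_{t+1}+\xi)$.

(ii) Choose a compactly supported Lipschitz map $w$ with $w(z)=z+v(z)$ on $B$. For $\theta=(u,y)$, set

$$
\widetilde{\mathcal T}(x,\theta)=\big(s'-s+s|u|,\ \ s\,u\,w(y/|u|)\big),
$$

where the second component is $0$ at $u=0$. This map is continuous, and off $\{u=0\}$ its local Lipschitz constants are bounded. It is therefore Lipschitz. Substituting $\theta_t=\alpha(s_t,z_t)$ in (1) gives the claim.

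Both operators have mean zero because $s$ and $s'$ do. ∎

Recursion (3) is SGD for the losses $\min(s\theta,0)^2-(s'-s)\theta$. Each loss is convex with a Lipschitz gradient, and the population loss is $\theta^2/2$. Appending independent coordinates with additive noise gives examples in any dimension with $\Sigma_h$ of rank $d-1$.

Convergence in law can also fail. In (ii), take $v(z)=(1-|z|^2)z+iz$ on the disc of radius $2$ in $\mathbb C$. The Euler map rotates the circle $|z|^2=1+(1-\sqrt{1-\alpha^2})/\alpha$ by the angle $\arcsin\alpha$. Started on this circle, $\mathcal L(\theta_t)$ has no limit.

**A Limit on Further Refinement.** In (i), the scaled steady states $\mathcal L(\theta_t/\sqrt\alpha)$ for $\xi=\pm1$ are at $\mathcal W_2$-distance $2\sqrt\alpha$. So no approximating law, Gaussian or otherwise, is within less than $\sqrt\alpha$ of every scaled steady state. The stationary bias takes every value in $[-\alpha,\alpha]$, so no bias coefficient is defined either.

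## 4 Failure of Geometric Ergodicity under Nondegenerate Noise

In Theorem 1 the noise telescopes, so it never moves the iterate away from the kink. We now remove this degeneracy.

Let $\varepsilon_t$ be i.i.d. uniform on $\{\pm1\}^2$, independent of the signs. Let $x_t=(s_t,s_{t+1},\varepsilon_t)$, written $x=(s,s',\varepsilon)$. This chain has sixteen states, and again $P^2(x,\cdot)=\mu$.

**Theorem 2 (Long Memory under Nondegenerate Noise).** There is an operator $\widetilde{\mathcal T}(x,\theta)=\varepsilon+F(x,\theta)$ on $\mathbb R^2$, independent of $\alpha$, with the following properties.

(i) Assumptions 1 and 2 hold, with $\mathcal T\equiv0$ and $\Sigma_h=I_2$. Each $F(x,\cdot)$ is differentiable everywhere with bounded Jacobian, is $C^\infty$ off the origin, and is $O(|\theta|^k)$ at the origin for every $k$.

(ii) There are stepsizes $\alpha_n\downarrow0$ and points $\vartheta_n^\pm\to0$ such that the runs $\theta_t^\pm$ with stepsize $\alpha=\alpha_n$ and initial points $\vartheta_n^\pm$ satisfy

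$$
\mathcal W_1\big(\mathcal L(\theta_t^+),\mathcal L(\theta_t^-)\big)\ge\exp(-2\alpha^{-9})
\qquad\text{for all } t\le\exp(\alpha^{-1/2}). \tag{4}
$$

(iii) The recursion is not geometrically ergodic. This remains true if $c_2\alpha$ in (2) is replaced by $\exp(-\alpha^{-1/3})$.

The gap in (4) is very small. Its significance lies in how long it lasts: a rate $(1-c\alpha)^t$ would close it within $O(\alpha^{-10})$ steps. Appending independent coordinates extends the theorem to every $d\ge2$.

**Comparison with Prior Work.** The example has a linear mean operator and i.i.d. equilibrium noise. It therefore meets every hypothesis of [1, Theorem 1] other than Assumption 3. If the same operator is driven by i.i.d. samples from $\mu$, it is geometrically ergodic by [2]. One step of dependence in the data causes the failure.

The construction is easiest to describe in rescaled coordinates. Take $\alpha=1/q$ for a large integer $q$, and put $\lambda=1-1/q$ and $y_t=q\theta_t$. Then

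$$
y_{t+1}=\lambda y_t+\varepsilon_t+F(x_t,y_t/q). \tag{5}
$$

When $F=0$, the phase $\omega\lambda^{-t}y_t$ modulo $\mathbb Z^2$ is conserved for as long as $\omega\lambda^{-t}$ is an integer. The phase can thus hold a bit that the noise does not disturb.

The contraction keeps shrinking the scale of this phase. Every $O(q)$ steps, the bit must be copied to a coarser lattice. Step 1 performs the copy with a time-dependent field. Step 2 removes the time dependence by reading a clock from the iterate itself.

### 4.1 Step 1: A Register That Survives Contraction

Let $a_+=(\frac14,\frac12)$, $a_-=(\frac34,\frac12)$ and $g=(0,\frac18)$. For $b\in\{+,-\}$, let $\mathcal D_b$ be the union of the closed discs of radius $1/16$ centered at $a_b+\mathbb Z^2$. A phase in $\mathcal D_b$ represents the bit $b$.

**Proposition 1 (Register).** There are absolute constants $C,\delta_0>0$ such that the following holds. Let $\ell\ge2$ be an integer and $R\in[32,4^9]$. Put $g_0=g_\ell=0$, and $g_k=g$ for $0<k<\ell$. There are sets $\mathcal K_0^\pm,\dots,\mathcal K_\ell^\pm\subset\mathbb R^2$ and $C^\infty$ vector fields $v_0,\dots,v_{\ell-1}$ such that, for all signs $b,s,s'$ and $0\le k<\ell$:

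(a) $\mathcal K_0^b=\mathcal D_b$ and $\mathcal K_\ell^b\subset R\,\mathcal D_b$, and all the sets are invariant under translation by $\mathbb Z^2\cap R\mathbb Z^2$;

(b) if $\phi\in\mathcal K_k^b$, then $\phi+s\,v_k(\phi+sg_k)\in\mathcal K_{k+1}^b$;

(c) $\sup|v_k|+\operatorname{Lip}(v_k)\le C/\ell$;

(d) the sets $\mathcal K_k^++sg_k$ and $\mathcal K_k^-+s'g_k$ are at distance at least $\delta_0$.

Part (b) is where the dependence in the data enters. The previous update already knows $s_t$ and records it in the iterate as the offset $s_tg$. The field $s\,v_k$ has mean zero at each fixed location. Yet it moves a point carrying this offset in the same way for both signs. The proof is in Appendix A.

### 4.2 Step 2: A Clock Read from the Iterate

A clock state $(k,\ell)$ means step $k$ of a cycle of length $\ell$. Let

$$
\mathcal I=\{(k,\ell):\ 4q<\ell\le8q+1,\ \ 0\le k<\ell\}.
$$

We say that $(k+1,\ell)$ *follows* $(k,\ell)$ if $k+1<\ell$, and that every $(0,\ell')$ follows $(\ell-1,\ell)$.

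Let $\nu$ be the law of $\sum_{j\ge0}\lambda^j\sigma_j$ for independent uniform signs $\sigma_j$. This is the stationary law of one coordinate of (5) when $F=0$.

**Proposition 2 (Clock).** Let $q$ be sufficiently large and $\eta=\exp(-q^8)$. There are Borel sets $G_\iota\subset\mathbb R$, $\iota\in\mathcal I$, such that:

(a) they are at distance at least $6\eta$ from each other and at least $3\eta$ from $0$;

(b) if $z\in G_\iota$ and $\lambda z+\sigma\in G_{\iota'}$ for a sign $\sigma$, then $\iota'$ follows $\iota$;

(c) their union $G$ satisfies $\nu(G)\ge1-e^{-q}$.

The proof is in Appendix B.

### 4.3 Step 3: The Operator

For $\iota\in\mathcal I$, choose a smooth $\chi_\iota:\mathbb R\to[0,1]$ with $|\chi_\iota'|\le C/\eta$. We require it to equal $1$ within distance $\eta$ of $G_\iota$ and to vanish beyond distance $2\eta$. These functions have disjoint supports.

Choose a multiple $\omega$ of $(q(q-1))^{8q+1}$ in $[e^{q^9},2e^{q^9}]$. Then $\omega_j:=\omega\lambda^{-j}$ is an integer for $|j|\le8q+1$.

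For each cycle length $\ell$, the number $R=\lambda^{-\ell}$ lies in $[32,4^9]$, since $e\le\lambda^{-q}\le4$. Let $\mathcal K_{k,\ell}^b$, $v_{k,\ell}$ and $g_{k,\ell}$ be the objects of Proposition 1 for this $R$.

Finally, fix a smooth $\zeta:\mathbb R^2\to[0,1]$ that equals $1$ on the unit disc and vanishes outside the disc of radius $2$. Writing $\theta^1$ for the first coordinate, define

$$
F_q(x,\theta)=\zeta(q^{1/8}\theta)\sum_{(k,\ell)\in\mathcal I}\chi_{k,\ell}(q\theta^1)\,
\frac{s'g_{k+1,\ell}-sg_{k,\ell}+s\,v_{k,\ell}(\omega_kq\theta)}{\omega_{k+1}}. \tag{6}
$$

The three terms in the numerator record the next sign, erase the current sign, and advance the register.

The function $F_q$ is supported in the annulus

$$
\mathcal A_q=\{\theta:\ e^{-q^8}/q\le|\theta|\le2q^{-1/8}\}.
$$

Choose large integers $q_1<q_2<\cdots$ whose annuli are disjoint. Set $F=\sum_nF_{q_n}$ and $\alpha_n=1/q_n$. Appendix C verifies Theorem 2 for this choice.

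## 5 Steady-State Convergence without Ergodicity

Consider the additive-noise recursion $a_{t+1}=a_t+\alpha(\mathcal T(a_t)-a_t+h(x_t))$. It contracts pathwise, so it has a unique steady state $\mathcal L(a_\infty)$ [1, Appendix B.3].

**Theorem 3 (Optimal Forgetting).** Under Assumptions 1 and 2, a stationary law exists for every sufficiently small $\alpha$. Every steady state $\pi$ satisfies $\mathcal W_2(\pi,\mathcal L(a_\infty))\le C\alpha$. For every square-integrable initial law,

$$
\mathcal W_2\big(\mathcal L(\theta_t),\pi\big)\le C\big(1+\|\theta_0-\theta^*\|_{L^2}\big)e^{-c\alpha t}+C\alpha,\qquad t\ge0. \tag{7}
$$

The proof is in Appendix D.

**Sharpness of the Rate.** Recursion (3) has two steady states at distance $2\alpha$. Hence the last term of (7) cannot be replaced by $o(\alpha)$.

**Consequence for the Theory of [1].** Propositions 2–4 of [1] involve only recursions with additive noise, whose ergodicity follows from pathwise contraction. Together with [2], they give two statements about $(a_\infty-\theta^*)/\sqrt\alpha$:

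- If $\mathcal T$ has a linearization at $\theta^*$ with quadratic remainder, its law is within $O(\sqrt\alpha)$ of a fixed centered Gaussian in $\mathcal W_2$.
- If $\mathcal T$ has one-sided directional derivatives at $\theta^*$, its law converges in $\mathcal W_2$.

Theorem 3 transfers both statements to every steady state of (1). Thus Theorems 1 and 2 of [1] hold without Assumption 3, for any choice of steady state at each stepsize. By (7), so does the raw-iterate bound in their Corollary 1.

**Theorem 4 (Sufficient Conditions).** Under Assumptions 1 and 2, each of the following implies geometric ergodicity.

(a) There are matrices $J(x)$ such that the Lipschitz constant of $\theta\mapsto\widetilde{\mathcal T}(x,\theta)-J(x)\theta$ on $\{|\theta-\theta^*|\le r\}$ tends to $0$ as $r\downarrow0$, uniformly in $x$.

(b) $d=1$ and $\Sigma_h>0$.

Condition (a) holds if the updates are differentiable near $\theta^*$ with Jacobians equicontinuous at that point. The operator of Theorem 2 is differentiable everywhere, and its Jacobians are discontinuous only at $\theta^*$. Condition (b) shows that its dimension is the smallest possible. The proof is in Appendix E.

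## 6 Conclusion

With Markovian data and Lipschitz updates, contraction of the mean operator determines the steady state to order $\alpha$ and, in general, no further. This accuracy suffices for steady-state convergence, but geometric ergodicity can fail even with nondegenerate noise.

Theorem 2 disproves the rate along a sequence of stepsizes. It does not produce two stationary laws. We leave open whether a fixed recursion with $\Sigma_h\succ0$ can have several stationary laws at arbitrarily small stepsizes.

# Appendices

## A Proof of Proposition 1

**Tiles.** Tile the plane by the rectangles

$$
\big[\lfloor Ri\rfloor,\lfloor R(i+1)\rfloor\big]\times\big[\lfloor Rj\rfloor,\lfloor R(j+1)\rfloor\big],\qquad i,j\in\mathbb Z.
$$

The tiling is invariant under $\mathbb Z^2\cap R\mathbb Z^2$. The side lengths $m_1,m_2$ are integers in $[32,4^9]$, so only finitely many shapes occur as $R$ varies. We make one construction for each shape and translate it to every tile of that shape. This gives the invariance in (a) and makes all constants absolute.

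**Moving the Discs.** The rectangle $\Omega=(0,m_1)\times(0,m_2)$ contains $m_1m_2$ discs with each label $b$. Call a configuration $(c_u)$ of their centers *admissible* if the points $c_u\pm g$ are all distinct and lie in $\Omega$.

The admissible set is obtained from a convex open set by removing the affine subspaces on which $c_u-c_{u'}\in\{0,\pm2g\}$ for some $u\ne u'$. These have codimension two, so the admissible set is open and connected.

The initial configuration is admissible. Join it by an admissible polygonal path to one in which every center labeled $b$ is within $1/2$ of $(m_1a_b^1,m_2a_b^2)$.

Initially, the translates of the discs by $\pm g$ are disjoint and lie in $\Omega$. First shrink the discs about their centers to a sufficiently small radius. Then move the centers along the path. By compactness, we obtain Lipschitz functions $c_u(\tau)$ and $r(\tau)\in(0,1/16]$ on $[0,1]$, with $r(0)=1/16$, having the following property. The discs of radius $r(\tau)$ about the points $c_u(\tau)\pm g$ stay at distance at least $3\delta_0$ from each other and from $\partial\Omega$, for some $\delta_0\in(0,1/8)$.

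**The Sets and Fields.** Put $\mathcal K_0^b=\mathcal D_b$ and $v_0=0$. For $1\le k\le\ell$, let $\tau_k=(k-1)/(\ell-1)$, and let $\mathcal K_k^b$ be the union of the discs labeled $b$ at time $\tau_k$. In particular, $\mathcal K_1^b=\mathcal K_0^b$.

For $1\le k<\ell$, the displacement that carries disc $u$ onto its next position is

$$
w_{k,u}(\phi)=c_u(\tau_{k+1})-c_u(\tau_k)+\Big(\frac{r(\tau_{k+1})}{r(\tau_k)}-1\Big)\big(\phi-c_u(\tau_k)\big).
$$

Fix a smooth function $\psi$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[\delta_0,\infty)$. Define

$$
v_k(y)=\sum_u\sum_{s=\pm1}s\,\psi\big(|y-sg-c_u(\tau_k)|-r(\tau_k)\big)\,w_{k,u}(y-sg).
$$

The summands have disjoint supports inside the tile. If $\phi$ lies in disc $u$, then $s\,v_k(\phi+sg)=w_{k,u}(\phi)$, which proves (b). On each support, the displacement and its derivative are $O(1/\ell)$, which proves (c). The separation of the discs proves (d).

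It remains to check the inclusion in (a). The target point for label $b$ in tile $(i,j)$ differs from $R((i,j)+a_b)$ by less than $1$ in each coordinate. So every point of $\mathcal K_\ell^b$ in that tile is within

$$
\sqrt2+\tfrac12+\tfrac1{16}<2\le R/16
$$

of $R((i,j)+a_b)$. Hence $\mathcal K_\ell^b\subset R\,\mathcal D_b$. ∎

## B Proof of Proposition 2

Put $B=q^7$ and $M=q^6$. Call integers $i,j$ *neighbors* if $0<|i-j|\le4q$. A sequence of colors is *proper* if neighbors have different colors.

**Lemma B.1.** For large $q$, there is a shift-equivariant rule that assigns to each proper sequence in $\{0,\dots,2^B-1\}^{\mathbb Z}$ a set of integers, called *ticks*, with these properties. The set is unbounded in both directions, and its gaps lie in $[4q+1,8q+1]$. Whether $j$ is a tick depends only on the colors within distance $M/2$ of $j$.

*Proof.* Consider a proper sequence with colors in $\{0,\dots,m-1\}$. The $8q$ differences between $c_j$ and its neighbors have at most $8q\log_2m$ prime factors in total. So one of the first $K=\lfloor8q\log_2m\rfloor+1$ primes divides none of them.

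Recolor $j$ by the least such prime together with the residue of $c_j$ modulo that prime. The new sequence is proper. It uses at most $K^3$ colors, since the $K$th prime is at most $K^2$.

For large $q$, one round reduces $2^B$ colors to at most $q^{25}$, and a second round to at most $q^4$. Now process the colors in increasing order, and declare $j$ a tick if no neighbor of smaller color is a tick.

No two ticks are neighbors, and every other integer has a tick as a neighbor. This gives the bounds on the gaps. The radius of dependence is at most $4q(q^4+2)\le M/2$. ∎

**Lemma B.2.** The measure $\nu$ is supported in $[-q,q]$, and $\nu(I)\le|I|^{1/4}$ for every interval $I$.

*Proof.* The first claim follows from $\sum_j\lambda^j=q$. For the second, we may assume $16^{-k}\le|I|<16^{-(k-1)}$ for some $k\ge1$.

Put $\beta=\lambda^{2q}\in[1/16,e^{-2}]$, and condition on all signs except $\sigma_{2qi}$ for $0\le i<k$. The $2^k$ values of $\sum_{i<k}\beta^i\sigma_{2qi}$ are separated by at least

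$$
2\beta^{k-1}\Big(1-\frac\beta{1-\beta}\Big)\ge16^{-(k-1)}.
$$

Hence $\nu(I)\le2^{-k}\le|I|^{1/4}$. ∎

**Construction.** For $|j|\le M+1$, define

$$
N_j=(q(q-1))^{M+1}\lambda^{-j},\qquad c_j(z)=\big\lfloor2^B\{N_jz\}\big\rfloor,
$$

where braces denote the fractional part. The $N_j$ are distinct positive integers, each at most $q^{2M+2}$. Since $\lambda N_j=N_{j-1}$,

$$
c_j(\lambda z\pm1)=c_{j-1}(z),\qquad|j|\le M. \tag{8}
$$

So one step of the recursion shifts the colors to the right, whatever the noise is.

Suppose $(c_j(z))_{|j|\le M+1}$ is proper. Extend it greedily to a proper sequence on $\mathbb Z$. Let $k$ be the first nonnegative tick, and let $k-\ell$ be the tick before it. Set $\kappa(z)=(k,\ell)\in\mathcal I$. As $M/2+8q+1\le M$, this value depends only on $(c_j(z))_{|j|\le M}$.

Let $\mathcal B=\bigcup_{|j|\le M+1}(2^BN_j)^{-1}\mathbb Z$. This set contains $0$ and all discontinuities of the colors. Define $G_\iota$ to be the set of $z$ whose colors are proper, with $\kappa(z)=\iota$ and $\operatorname{dist}(z,\mathcal B)>3\eta$.

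**Verification.** Between two points with different clock states there is a point of $\mathcal B$. This proves (a).

By (8) and shift equivariance, the ticks move one place to the right at each step. This proves (b).

For (c), suppose $c_i(z)=c_j(z)$ with $i\ne j$. Then $z$ is within $2^{-B}$ of $(N_i-N_j)^{-1}\mathbb Z$. So the points of $[-q,q]$ with improper colors are covered by $\exp(O(q^6\log q))$ intervals of length $2^{1-B}$. The points of $[-q,q]$ within $3\eta$ of $\mathcal B$ are covered by $\exp(O(q^7))$ intervals of length $6\eta$. For large $q$, Lemma B.2 gives

$$
\nu(G^c)\le e^{O(q^6\log q)}\,2^{-q^7/4}+e^{O(q^7)}\,e^{-q^8/4}\le e^{-q}.
$$

This proves the proposition. ∎

## C Proof of Theorem 2

Constants in this appendix are absolute.

### C.1 Regularity

Every term of (6) has a factor $s$ or $s'$, so $\mathbb E_\mu F_q(x,\theta)=0$. At most one cutoff $\chi_\iota$ is nonzero at any point. Proposition 1(c) and $\ell>4q$ therefore give

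$$
|F_q|\le\frac C\omega,\qquad
\|\nabla_\theta F_q\|\le C\Big(\frac{q^{1/8}}\omega+\frac q{\eta\omega}+1\Big)\le C. \tag{9}
$$

The annuli $\mathcal A_{q_n}$ are disjoint and accumulate only at $0$. So $F(x,\cdot)$ is smooth off the origin, with bounded Jacobian.

On $\mathcal A_q$ we have $|F_q|\le Ce^{-q^9}$ and $|\theta|\ge e^{-q^8}/q$. Hence $F=O(|\theta|^k)$ for every $k$, and $F(x,\cdot)$ is differentiable at $0$. Thus $\mathcal T\equiv0$, $h(x_t)=\varepsilon_t$ and $\Sigma_h=I_2$. This proves (i).

### C.2 Persistence of the Bit

Fix $q=q_n$ and put $t_n=\lfloor e^{\sqrt q}\rfloor$. Let $Z_{t+1}=\lambda Z_t+\varepsilon_t$ be the unperturbed recursion, and define

$$
\mathcal E=\big\{Z_t^1\in G\text{ and }|Z_t|\le q^{7/8}/2\text{ for all }0\le t\le t_n\big\}.
$$

**Choice of the Initial Points.** First take $Z$ stationary. Proposition 2(c), Hoeffding's inequality and $\sum_j\lambda^{2j}\le q$ give, for large $q$,

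$$
\mathbb P(\mathcal E^c)\le(t_n+1)\big(e^{-q}+4e^{-q^{3/4}/18}\big)\le e^{-\sqrt q}.
$$

On $\mathcal E$, a cycle begins at one of the times $0,\dots,8q$. By stationarity,

$$
\mathbb P\Big(Z_0^1\in\bigcup_\ell G_{0,\ell}\Big)\ge\frac{\mathbb P(\mathcal E)}{8q+1}.
$$

This exceeds $4\,\mathbb P(\mathcal E^c)$ for large $q$. So there is a point $z$ with $z^1\in\bigcup_\ell G_{0,\ell}$ such that $\mathbb P(\mathcal E)\ge3/4$ when $Z_0=z$. From now on, $Z_0=z$.

For each bit $b$, choose $y_0$ with $\omega y_0\in\mathcal D_b$ and $|y_0-z|\le1/\omega$. Put $\vartheta_n^b=y_0/q$, so that $|\vartheta_n^b|\le q^{-1/8}$. Let $y_t$ solve (5).

**The Invariant.** We claim that on $\mathcal E$, for all $t\le t_n$,

$$
|y_t-Z_t|\le\frac{Cq}\omega<\eta,\qquad
\omega_ky_t-s_tg_{k,\ell}\in\mathcal K_{k,\ell}^b, \tag{10}
$$

where $(k,\ell)$ is the clock state of $Z_t^1$, and $C\ge1$ is the constant in the first bound of (9).

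Both statements hold at $t=0$, since $g_{0,\ell}=0$. Assume that they hold at some $t<t_n$.

Then $2\eta\le|y_t|\le q^{7/8}$. So $\theta_t=y_t/q$ lies in $\mathcal A_q$, where $F=F_q$. Moreover, $\zeta(q^{1/8}\theta_t)=\chi_{k,\ell}(y_t^1)=1$.

By (9), $|y_{t+1}-Z_{t+1}|\le\lambda Cq/\omega+C/\omega=Cq/\omega$. This is the first statement at time $t+1$.

For the second, put $\phi=\omega_ky_t-s_tg_{k,\ell}$. Equations (5) and (6) give

$$
\omega_{k+1}y_{t+1}-s_{t+1}g_{k+1,\ell}
=\phi+s_t\,v_{k,\ell}(\phi+s_tg_{k,\ell})+\omega_{k+1}\varepsilon_t. \tag{11}
$$

With $R=\lambda^{-\ell}$, both $\omega_{k+1}$ and $\omega_{k+1}/R=\omega_{k+1-\ell}$ are integers. Hence $\omega_{k+1}\varepsilon_t\in\mathbb Z^2\cap R\mathbb Z^2$. By Proposition 1(a) and (b), the right side of (11) lies in $\mathcal K_{k+1,\ell}^b$. Proposition 2(b) leaves two cases.

- If $k+1<\ell$, the next clock state is $(k+1,\ell)$, and the claim follows.
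- If $k+1=\ell$, the next clock state is some $(0,\ell')$. Here $g_{\ell,\ell}=0$, so $R\omega y_{t+1}\in\mathcal K_{\ell,\ell}^b\subset R\,\mathcal D_b$. Thus $\omega y_{t+1}\in\mathcal K_{0,\ell'}^b$.

This proves (10).

**Separation of the Laws.** Let $S_b$ be the set of $y$ such that, for some $(k,\ell)\in\mathcal I$ and some sign $s$,

$$
\operatorname{dist}(y^1,G_{k,\ell})\le\eta\quad\text{and}\quad\omega_ky-sg_{k,\ell}\in\mathcal K_{k,\ell}^b.
$$

By Propositions 1(d) and 2(a),

$$
\operatorname{dist}(S_+,S_-)\ge\min\Big\{4\eta,\ \frac{\delta_0}{4^9\omega}\Big\}\ge\frac c\omega.
$$

By (10), $\mathbb P(q\theta_t^b\in S_b)\ge3/4$ for each $b$ and each $t\le t_n$. Under any coupling, both events hold with probability at least $1/2$. So the $\mathcal W_1$-distance is at least $c/(2q\omega)\ge e^{-2q^9}$. This proves (ii).

### C.3 A Single Initial Law

The constant $c_1$ in (2) may depend on the initial law. We therefore need one initial law that works for infinitely many $n$.

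Let $\pi_n$ be any steady state at stepsize $\alpha_n$. By (ii) and Kantorovich duality, there is a $1$-Lipschitz function $f_n$ whose expectations at time $t_n$, from the starts $\vartheta_n^\pm$, differ by at least $e^{-2q_n^9}$.

For a sign sequence $\mathbf b=(b_j)$, draw $\theta_0$ from $\sum_{j\ge1}2^{-j}\delta_{\vartheta_j^{b_j}}$, independently of the data. Run the recursion with stepsize $\alpha_n$, and set

$$
\Delta_n(\mathbf b)=\mathbb E f_n(\theta_{t_n})-\int f_n\,d\pi_n.
$$

Flipping $b_n$ changes $\Delta_n$ by at least $2^{-n}e^{-2q_n^9}$. For uniformly random $\mathbf b$, the event $|\Delta_n|\ge2^{-n-1}e^{-2q_n^9}$ thus has probability at least $1/2$. By the reverse Fatou lemma, some $\mathbf b$ lies in infinitely many of these events.

The corresponding initial law has bounded support and satisfies

$$
\mathcal W_2\big(\mathcal L(\theta_{t_n}),\pi_n\big)\ge e^{-3q_n^9}\qquad\text{for infinitely many }n.
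$$

Even the weakened form of (2) would bound the left side by $c_1\exp(-t_ne^{-q_n^{1/3}})$, which is smaller for large $n$. This proves (iii). ∎

## D Proof of Theorem 3

Translate so that $\theta^*=0$.

**Lemma D.1.** Drive $\theta_t$ and $a_t$ by the same data, with $x_0$ arbitrary. For small $\alpha$,

$$
\mathbb E|\theta_t|^2\le C\big(e^{-c\alpha t}\,\mathbb E|\theta_0|^2+\alpha\big), \tag{12}
$$

$$
\mathbb E|\theta_t-a_t|^2\le C\big(e^{-c\alpha t}\,\mathbb E[|\theta_0|^2+|a_0|^2]+\alpha^2\big). \tag{13}
$$

*Proof.* Any norm can be approximated, within a factor arbitrarily close to one, by a norm whose square has a Lipschitz gradient. This is the Moreau envelope construction of [9]; see [1, Lemma A.1]. Choose such a norm $\|\cdot\|_m$ in which $\mathcal T$ is still a contraction. Then $\Phi(\theta)=(1-\alpha)\theta+\alpha\mathcal T(\theta)$ is $(1-c\alpha)$-Lipschitz in this norm.

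Suppose an adapted sequence satisfies $D_{t+1}=H_t+\xi_{t+1}+r_{t+1}$. Assume that $H_t$ is known at time $t$, that $\|H_t\|_m\le(1-c\alpha)\|D_t\|_m$, and that $\xi_{t+1}$ is a martingale difference. Smoothness and Young's inequality give

$$
\mathbb E\|D_{t+1}\|_m^2\le(1-c\alpha)\,\mathbb E\|D_t\|_m^2+C\,\mathbb E|\xi_{t+1}|^2+C\alpha^{-1}\mathbb E|r_{t+1}|^2. \tag{14}
$$

Let $f(x,\theta)$ be $\mu$-centered and uniformly Lipschitz in $\theta$, with $f(\cdot,0)$ bounded. By uniform ergodicity, $\hat f=\sum_{j\ge0}P^jf$ has the same properties. Write $\hat f_t=\hat f(x_t,\theta_t)$. Since $|\theta_{t+1}-\theta_t|\le C\alpha(1+|\theta_t|)$,

$$
\alpha f(x_t,\theta_t)=\alpha(\hat f_t-\hat f_{t+1})+\xi_{t+1}+O\big(\alpha^2(1+|\theta_t|)\big),
$$

where $\xi_{t+1}=\alpha[\hat f(x_{t+1},\theta_t)-P\hat f(x_t,\theta_t)]$. Also, $\Phi-\mathrm{id}$ is $C\alpha$-Lipschitz, so

$$
\Phi(\theta_t)+\alpha\hat f_t=\Phi(\theta_t+\alpha\hat f_t)+O\big(\alpha^2(1+|\theta_t|)\big).
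$$

For (12), take $f=\widetilde{\mathcal T}-\mathcal T$, $D_t=\theta_t+\alpha\hat f_t$ and $H_t=\Phi(D_t)$. The last two terms of (14) are at most $C\alpha^2(1+\mathbb E|\theta_t|^2)$. For small $\alpha$ we have $|\theta_t|\le2|D_t|+C\alpha$. Absorbing and iterating gives (12).

For (13), take $f=\widetilde{\mathcal T}-\mathcal T-h$, $D_t=\theta_t+\alpha\hat f_t-a_t$ and $H_t=\Phi(\theta_t+\alpha\hat f_t)-\Phi(a_t)$. Now $\hat f(\cdot,0)=0$, so $|\hat f_t|\le C|\theta_t|$ and $|\xi_{t+1}|\le C\alpha|\theta_t|$. The last two terms of (14) are at most $C\alpha^2\mathbb E|\theta_t|^2+C\alpha^3$. Inserting (12), iterating and decreasing $c$ gives (13). ∎

**Existence.** The time averages of $\mathcal L(x_t,\theta_t)$ have first marginal $\mu$, and their second marginals are tight by (12). A subsequence therefore converges stably, that is, against all bounded functions that are measurable in $x$ and continuous in $\theta$. The transition operator preserves this class of functions, so the limit is stationary.

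**The Bounds.** Take any stationary law. Condition on the initial state in (12) and use concavity to get, for each $N$,

$$
\mathbb E\big[|\theta_t|^2\wedge N\big]\le\mathbb E\big[C(e^{-c\alpha t}|\theta_0|^2+\alpha)\wedge N\big].
$$

Letting $t\to\infty$ and then $N\to\infty$ shows that its second moment is at most $C\alpha$.

Any two initial laws with first marginal $\mu$ can be coupled so that they share $x_0$ and all later data. Apply (13) with $a_t$ stationary. If $\theta_t$ is also stationary, letting $t\to\infty$ gives $\mathcal W_2(\pi,\mathcal L(a_\infty))\le C\alpha$. For a general initial law, (13) and the triangle inequality give (7). ∎

## E Proof of Theorem 4

Again $\theta^*=0$. By Appendix D, a stationary law exists and has second moment $O(\alpha)$.

We couple two runs $\theta_t,\theta_t'$ in blocks of length $n=\lceil K/\alpha\rceil$, with a common data state at the block boundaries. Put $D_t=\theta_t-\theta_t'$ and $U_t=|\theta_t|^2+|\theta_t'|^2$. One-block estimates are conditional on the state at the start of the block.

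By (12), for all sufficiently large $K$,

$$
\mathbb EU_n\le U_0/8+C_1\alpha, \tag{15}
$$

with $C_1$ independent of $K$. If the runs share their data, the Lipschitz bound gives $|D_t|\le C_K|D_0|$ and $|D_{t+1}-D_t|\le C_K\alpha|D_0|$ throughout the block.

### E.1 Proof under Condition (a)

Use common data. The matrix $\bar J=\mathbb E_\mu J(x)$ is the Jacobian of the contraction $\mathcal T$ at $0$. Put $Q=I+\alpha(\bar J-I)$. Fix $K$ so that (15) holds and $\|Q^n\|\le1/4$.

By the Poisson decomposition and Doob's inequality, with probability $1-o(1)$ as $\alpha\downarrow0$, uniformly in $x_0$,

$$
\max_{t\le n}\Big(\Big|\alpha\sum_{j<t}h(x_j)\Big|+\Big\|\alpha\sum_{j<t}(J(x_j)-\bar J)\Big\|\Big)\le\alpha^{1/4}. \tag{16}
$$

Suppose $U_0\le r^2$ and (16) holds. By Gronwall's inequality, both runs stay within $C_K(r+\alpha^{1/4})$ of $0$. Let $\epsilon$ be the uniform Lipschitz constant in condition (a) on this ball. Then

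$$
D_{t+1}=QD_t+\alpha(J(x_t)-\bar J)D_t+O(\alpha\epsilon|D_t|).
$$

Unrolling and summing by parts with (16) gives $|D_n-Q^nD_0|\le C_K(\alpha^{1/4}+\epsilon)|D_0|$. We can therefore fix $r\le1/2$ such that $U_0\le r^2$ implies $|D_n|\le|D_0|/2$ with probability $1-o(1)$.

Choose $\beta\in(0,1]$ with $C_K^\beta\le2$. Put $A=16/r^2$ and

$$
W_t=(1\wedge|D_t|)^\beta(1+AU_t).
$$

The first factor at most doubles during a block. For small $\alpha$, (15) gives:

- If $U_0>r^2$, then $\mathbb EW_n\le(1\wedge|D_0|)^\beta(3+AU_0/4)\le W_0/2$.
- If $U_0\le r^2$, then $|D_0|\le1$ and $\mathbb EW_n\le|D_0|^\beta\big(2^{-\beta}+o(1)+AU_0/4\big)$.

Hence $\mathbb EW_n\le\varrho W_0$, where $\varrho=(1+2^{-\beta})/2<1$. Since $|D_t|^2\le W_t$, iterating over blocks gives

$$
\mathbb E|D_t|^2\le C(1+\mathbb EU_0)e^{-c\alpha t}.
$$

Taking one run stationary proves (2). Taking both stationary proves uniqueness of the joint law, since the data coincide. ∎

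### E.2 Proof under Condition (b)

For $\alpha(1+L)\le1$, every update is nondecreasing in $\theta$. If $D_0\le0$, use common data in the block, which preserves the order. Otherwise, first draw $x_n$. Then give the two runs conditionally independent data paths from $x_0$ to $x_n$.

**Anti-Concentration.** In the second case, let $a_t,a_t'$ be the additive recursions started at $0$ and driven by the two paths. We claim that there is $c_0>0$, independent of $K\ge1$, such that for small $\alpha$,

$$
\mathbb P\big(a_n'-a_n\ge c_0\sqrt\alpha\big)\ge1/4. \tag{17}
$$

Fix $\delta\in(0,1)$. Put $m=\lfloor\delta/\alpha\rfloor$, $u=\lceil\log^2\alpha\rceil$ and $S=\alpha\sum_{j=n-m+u}^{n-u-1}h(x_j)$. By (12) applied to $a_t$, for small $\alpha$,

$$
\|a_n-a_{n-m}-S\|_{L^2}\le C\delta\sqrt\alpha.
$$

By uniform ergodicity, the law of $(a_{n-m},S,x_n)$ is within $o(1)$ in total variation of a product law in which $S$ has its stationary distribution. The variable $a_n'$ is generated from $x_n$ by a kernel. So $S$ is independent of $a_n'-a_{n-m}$, up to an $o(1)$ error in total variation.

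The central limit theorem for bounded functions of a uniformly ergodic chain gives $S/\sqrt{\delta\alpha}\Rightarrow\mathcal N(0,\Sigma_h)$. Since $\Sigma_h>0$, this and Chebyshev's inequality give

$$
\mathbb P\big(|a_n-a_n'|<c_0\sqrt\alpha\big)\le\frac{Cc_0}{\sqrt\delta}+\frac{C\delta^2}{c_0^2}+o(1).
$$

Take $c_0=\delta^{3/4}$ with $\delta$ small, so that the right side is at most $1/2$. The pair $(a_n,a_n')$ is exchangeable, and (17) follows.

**Contraction.** Put $A=1/(16C_1)$ and

$$
W_t=\mathbf 1\{D_t>0\}\,(1+AU_t/\alpha).
$$

If $D_0\le0$, then $W_n=W_0=0$. Suppose $D_0>0$.

- Assume $AU_0/\alpha\le8$. By (13), for $K$ large and then $\alpha$ small, $|\theta_n-a_n|+|\theta_n'-a_n'|\le c_0\sqrt\alpha$ with probability at least $7/8$. With (17), this gives $\mathbb P(D_n>0)\le7/8$. By (15), $\mathbb EW_n\le\frac{15}{16}+AU_0/(8\alpha)\le\frac{15}{16}W_0$.
- Assume $AU_0/\alpha>8$. By (15), $\mathbb EW_n\le\frac{17}{16}+AU_0/(8\alpha)\le W_0/2$.

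We have $(D_t)_+^2\le2\alpha W_t/A$. Iterate over blocks, using common data in the final incomplete block. This produces a coupling with a common data state at time $t$ and

$$
\mathbb E(D_t)_+^2\le C(1+\mathbb EU_0)e^{-c\alpha t}. \tag{18}
$$

Exchanging the runs gives another coupling with the same bound for $(D_t)_-^2$. On the line, the quantile coupling minimizes the expectation of every convex function of the difference. It therefore satisfies both bounds. Taking one run stationary proves (2).

Finally, take both runs stationary. Let $f(x,\theta)$ be bounded and measurable, and nondecreasing and $1$-Lipschitz in $\theta$. Letting $t\to\infty$ in (18) and in its counterpart shows that the two stationary laws give $f$ the same integral. These functions determine the law, so the stationary law is unique. ∎
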